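# Optimal Learning Rates for Joint Pricing, Advertising, and Inventory Management When Goodwill Can Approach Full Awareness

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Problem definition:* Gurkan, Keskin, and Parker obtain logarithmic regret for a seller who learns demand and advertising response while managing inventory. Their bound grows with the inverse fourth power of the separation between advertising hypotheses. We determine the best learning rate at a given separation, and the best regret when advertising hypotheses need not be separated. *Methodology/results:* Let the goodwill cap be $1-\eta$, and let the cap, the goodwill floor, and a positive carryover factor be known. Suppose that the response has slopes bounded above and below and can reach the cap with a margin. Then the expense that sustains any given goodwill level can be found to accuracy $\epsilon$ in $O(1/\epsilon+\eta/\epsilon^2)$ periods. Suppose further that demand is one of finitely many separated curves, the response is concave with $s\ge3$ bounded derivatives, and the optimum is interior and nondegenerate. Then the minimax regret over $T$ periods has order

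$$\min\Big\{\sqrt T,\ T^{s/(3s-2)}+\eta^{(s-1)/(2s-1)}T^{s/(2s-1)}\Big\},$$

uniformly in small $\eta\ge0$. For polynomial advertising costs with a fixed degree bound of three or more, the order is $T^{1/3}+\sqrt{\eta T}$. *Managerial implications:* When nearly full awareness is attainable, saturating bursts can be better experiments than steady spending. Without carryover, or without such bursts, worst-case regret is at least of order $\sqrt T$.

*Key words:* advertising goodwill, demand learning, inventory, minimax regret, null measurement

## 1. Introduction

### 1.1. Background and Overview

In the model of Gurkan, Keskin, and Parker (henceforth GKP), advertising builds a stock of goodwill that decays geometrically and cannot exceed a cap $g_{\max}$. Goodwill is the probability that a potential customer visits. The seller counts visitors but does not see goodwill.

For advertising hypotheses separated by $\delta$, GKP prove that beliefs converge exponentially, with an exponent of order $\delta^4$. Their regret bound is accordingly at least of order $\delta^{-4}\log T$; see their (B.7) and (C.7). Both guarantees deteriorate as $g_{\max}\to1$, and their numerical study uses $g_{\max}=0.99$.

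One might expect the best exponent to be of order $\delta^2$, and the best separation-free regret for smooth concave responses to be of order $\sqrt T$. We show that both can be beaten when $g_{\max}$ is close to one.

At full awareness everyone visits, so the count has no noise, and a small shortfall in goodwill shows up as an occasional missing visitor. This appears to help only at the single expense that sustains full awareness. Carryover, however, lets the seller measure every lower expense there as well. She saturates the market, lets goodwill drop under the expenses she wants to study, and finds the burst that just restores saturation. Two spending patterns that need the same burst caused the same drop. A recursion built on such comparisons calibrates the whole response curve below the cap, although the effect of the bursts is itself unknown.

### 1.2. Main Contributions

Write $\eta=1-g_{\max}$.

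**The optimal learning exponent.** For responses that have bounded slopes and can reach the cap (condition (A) below), the best exponent that can be guaranteed at separation $\delta$ has order $\delta^2/(\delta+\eta)$ (Theorem 1). It is linear in $\delta$ when $\eta\le\delta$.

**The optimal regret without separation.** Add concavity, smoothness, and a nondegenerate interior optimum, and keep the demand hypotheses finite and separated. We attain the rates in the abstract with no logarithmic factors (Theorem 2). For small $\eta$, matching lower bounds hold around every regular instance (Theorem 3). They use only two advertising hypotheses, chosen according to $T$ and $\eta$, so they also limit any separation-free version of GKP's theorems.

**Both carryover and bursts are needed.** GKP's experiments never spend more than the amount that sustains the cap; see their (17) and (D.7). A policy that always obeys this restriction has worst-case regret at least of order $\sqrt T$ on our classes, even when $\eta=0$. The same holds for every policy if there is no carryover (Theorem 4).

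### 1.3. Related Literature

The closest work is GKP, which builds on the discriminative policies of Harrison et al. (2012) and the goodwill dynamics of Nerlove and Arrow (1962). The optimality of even spending under a concave response goes back to Sasieni (1971). Heusch (2026) estimates carryover and saturation parameters from experiments.

Square-root lower bounds are standard in pricing and smooth stochastic optimization (Broder and Rusmevichientong 2012, Shamir 2013, Keskin and Zeevi 2014). Lumbreras and Tomamichel (2024) obtain polylogarithmic regret in linear bandits whose noise vanishes at the optimal action. Kirschner and Krause (2018) show the value of sampling low-noise actions when a model links them to other actions. Here the noise at the optimum does not vanish, and in the nonparametric class no functional form links the optimum to the cap. The seller creates that link through the dynamics.

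Several of our tools are borrowed. Comparing two quantities against an uncalibrated counterweight is Borda's method of weighing by substitution. Canceling a signal and counting the residual events is the null measurement of quantum statistics (Kennedy 1973, Girotti et al. 2023). We also use noisy bisection (Karp and Kleinberg 2007), expansions in a noninteger base (Rényi 1957), two-stage location of a smooth maximum (Belitser et al. 2012), and the two-point Hellinger method (Tsybakov 2009). To our knowledge, the calibration recursion and the resulting optimal rates are new.

## 2. Problem Formulation

**Dynamics.** We use GKP's model, with the smallest expense normalized to zero and with $g_{\max}=1$ allowed. In period $t$, the seller chooses an expense $a_t\in[0,\bar a]$, a price $p_t\in[p_{\min},p_{\max}]$, and an order $q_t\in\{0,\dots,\bar N\}$. Goodwill becomes

$$g_t=\min\{g_{\max},\ \beta g_{t-1}+(1-\beta)G(a_t)\}.\tag{1}$$

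GKP's response function is $\lambda=(1-\beta)G$. Unless stated otherwise, $0<\beta<1$. The floor is $g_{\min}=G(0)>0$, and we write $\Gamma=[g_{\min},g_{\max}]$.

The number of visitors $N_t$ is binomial with parameters $\bar N$ and $g_t$. Each visitor independently demands one unit with probability $\rho(p_t)$. Let $D_t$ be total demand and $Q_t=y_{t-1}+q_t$ the stock. Profit is $p_t\min\{D_t,Q_t\}-a_t-hQ_t$, and $y_t=(Q_t-D_t)^+$ units carry over.

**Information.** The seller observes $N_t$ and the purchase decisions made while stock lasts. She knows every primitive except $(\rho,G)$, including $g_0\in\Gamma$ and $y_0\le\bar N$. The curve $\rho$ belongs to a known finite set of continuous decreasing functions with values in $(0,1)$. These take distinct values at some price $p^\dagger$. Policies may be randomized. The regret $\mathsf R_T$ is the optimal expected $T$-period profit of a seller who knows $(\rho,G)$, minus the policy's expected profit.

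**Response classes.** Let $c=G^{-1}$, so that $c(g)$ is the expense that sustains goodwill $g$. For a price and stock level $z=(p,Q)$ with $Q\le\bar N$, define

$$F(g,z)=p\,\mathbb E\min\{\mathrm{Bin}(\bar N,g\rho(p)),Q\}-hQ,\qquad f(g)=\max_zF(g,z),\qquad\Phi=f-c.$$

Let $z(g)$ attain the maximum. For a known $L\ge1$, we use two conditions.

**(A)** The difference quotients of $G$ lie in $[1/L,L]$, and $G(\bar a)\ge g_{\max}+1/L$.

**(B)** $G$ is concave, and $c$ is $C^2$ on $\Gamma$ with $c''\le L$. The function $\Phi$ attains its maximum $\Phi^*$ over $\Gamma$ at a point $g^*$ at least $1/L$ from both endpoints, and $\Phi^*-\Phi(g)\ge(g-g^*)^2/L$ on $\Gamma$.

The second part of (A) adds a margin to the reachability condition in GKP's Lemma 3. For integers $s,r\ge3$, we consider two classes of pairs $(\rho,G)$ satisfying (A) and (B):

- In $\mathcal S_s$, the cost $c$ is $C^s$ on $\Gamma$ with $|c^{(s)}|\le L$.
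- In $\mathcal P_r$, the cost $c$ is a polynomial of degree at most $r$ on $\Gamma$.

**Conventions.** The positive constants $C$ and $\kappa$ may change between occurrences. They may depend on the fixed primitives and on $L,s,r$, but never on $T$, $\eta$, the initial state, or an accuracy or separation parameter. We set

$$\tau(\epsilon)=\frac1\epsilon+\frac\eta{\epsilon^2}.$$

For $x\ge1$, we have $\tau(x\epsilon)\le\tau(\epsilon)/x$ and $\tau(\epsilon/x)\le x^2\tau(\epsilon)$.

## 3. Perfect Information Setting

The *shortfall* of a block of $n$ periods is $n\Phi^*$ minus its expected profit. To *use* $z=(p,Q)$ means to charge $p$ and order $(Q-y_{t-1})^+$.

**Proposition 1.** *Assume (A) and (B), and let $0\le\beta<1$.*

*(i) The $T$-period shortfall of every policy is at least $L^{-1}\mathbb E\sum_{t=1}^T(g_t-g^*)^2-C$.*

*(ii) Let $g'\in\Gamma$. From any state with at most $\bar N$ units in stock, spending $a$ and using $z(g')$ for $n$ periods has shortfall at most*

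$$C+Cn\big[(G(a)-g^*)^2+(g'-g^*)^2\big].$$

Taking $a=c(g^*)$ and $g'=g^*$ shows that the perfect information profit is within $C$ of $T\Phi^*$. Regret and shortfall therefore differ by at most $C$.

## 4. Learning at the Goodwill Cap

### 4.1. Calibration by Advertising Flights

Define $d(a)=g_{\max}-G(a)$. By (1), the *deficit* $x_t=g_{\max}-g_t$ satisfies

$$x_t=\big(\beta x_{t-1}+(1-\beta)d(a_t)\big)^+.$$

Spending $b$ for $m$ periods thus changes a deficit $x$ into $(\beta^mx+(1-\beta^m)d(b))^+$. Indeed, truncation occurs only if $d(b)<0$, and the deficit then stays at zero.

Fix $m$ with $\beta^m\le(1-\beta^m)/L$. Under (A), spending $\bar a$ for $m$ periods removes any deficit. The *flight* $W(a,a',b)$ is the sequence of expenses

$$\underbrace{\bar a,\dots,\bar a}_{m},\ a,\ a',\ \underbrace{b,\dots,b}_{m}.$$

Put $\theta=1/(1+\beta)\in(1/2,1)$ and $\omega=\beta^m(1-\beta^2)/(1-\beta^m)\le1/L$. From any starting state, the flight ends with deficit

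$$(1-\beta^m)\big(\omega Y(a,a')+d(b)\big)^+,\qquad Y(a,a')=\big((1-\theta)d(a)^++\theta d(a')\big)^+.\tag{2}$$

In the last period, each potential customer is absent with probability $\eta$ plus this deficit. A deficit $\epsilon$ can therefore be distinguished from zero in about $\tau(\epsilon)$ flights.

The seller can search for the burst $b$ that just cancels $(a,a')$, and then for the expense $a''$ such that the same burst just cancels $(a'',a'')$. For expenses up to $c(g_{\max})$, this gives

$$d(a'')=(1-\theta)d(a)+\theta d(a').$$

Two values of $d$ are known, namely $d(0)=g_{\max}-g_{\min}$ and $d(c(g_{\max}))=0$. Since $\theta>1/2$, repeated averaging with these two values approaches every value between them. Since $\theta<1$, early errors contract, and only the last steps need to be accurate.

**Proposition 2.** *Assume (A). For every $g\in\Gamma$ and $\epsilon\in(0,1]$, there is an adaptive sequence of flights, requiring no knowledge of $G$, that returns an expense $\hat a$ with*

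$$\mathbb E(\hat a-c(g))^2\le\epsilon^2.$$

*Its length is deterministic and at most $C\tau(\epsilon)$. The law of $\hat a$ does not depend on the preceding history.*

We call this procedure *calibrating $g$ to accuracy $\epsilon$*. It needs neither concavity nor differentiability.

### 4.2. The Optimal Learning Exponent

Consider two hypotheses $G_0,G_1$ that satisfy (A) with the same floor, and fix $\rho$. Let $\pi_t$ be the posterior probability of $G_1$ under a fixed prior $\pi_0\in(0,1)$. Define $\mathcal E_t=\mathbb E^0[\pi_t]+\mathbb E^1[1-\pi_t]$.

**Theorem 1.** *Let $\delta\in(0,1]$. The following bounds hold for all $t$.*

*(i) If $|G_1(a^\dagger)-G_0(a^\dagger)|\ge\delta$ at an expense $a^\dagger$ where both values are at most $g_{\max}$, then some policy has $\mathcal E_t\le Ce^{-\kappa t/\tau(\delta)}$.*

*(ii) If $\sup|G_1-G_0|\le\delta$, then every policy has $\mathcal E_t\ge\kappa e^{-Ct/\tau(\delta)}$.*

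*(iii) If $|G_1-G_0|\le\delta(g_{\max}-G_0)$ wherever $G_0\le g_{\max}$, then every policy that never spends more than $G_0^{-1}(g_{\max})$ has $\mathcal E_t\ge\kappa e^{-C\delta^2t}$.*

For an example, take $G_0$ affine and $G_1=G_0+\delta(G_0-g_{\min})(g_{\max}-G_0)^+$ with $\delta\le1/2$. All three parts apply, with separation of order $\delta$ in part (i). The optimal exponent has order $1/\tau(\delta)=\delta^2/(\delta+\eta)$, while GKP's spending restriction limits it to order $\delta^2$.

**Remark 1.** In the setting of part (i), suppose that the true pair also satisfies (B). The test in the proof identifies $G$ with error probability $1/T$ in $C\tau(\delta)\log T$ periods, and the first phase of the policy below identifies $\rho$. Proposition 1 then gives regret at most $C\tau(\delta)\log T$ for $T\ge2$. For such instances, $\tau(\delta)$ replaces GKP's factor $\delta^{-4}$.

## 5. A Calibration Policy and Its Regret

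Define

$$\mathcal R_s=\min\Big\{\sqrt T,\ T^{\frac s{3s-2}}+\eta^{\frac{s-1}{2s-1}}T^{\frac s{2s-1}}\Big\},\qquad\mathcal R_\infty=T^{1/3}+\sqrt{\eta T}.$$

The policy for $\mathcal S_s$ uses the bandwidth $w=\min\{w_1,w_2\}$, where

$$w_1=\max\big\{T^{-1/(3s-2)},(\eta/T)^{1/(4s-2)}\big\},\qquad w_2=T^{-1/(4s-4)}.$$

Substitution gives

$$Tw^{2s-2}\le\mathcal R_s\le2Tw^{2s-2},\qquad Tw_1^{2s-2}\le\tau(w_1^s)\le2Tw_1^{2s-2}.\tag{3}$$

The *nodes* of an interval are $s$ equally spaced points that include its endpoints. Unless stated otherwise, the seller uses $z=(p^\dagger,1)$ while experimenting.

> **Calibration policy for $\mathcal S_s$**
>
> **Demand identification.** Spend nothing for $\lceil C\log T\rceil$ periods, and record the purchase decision of each period's first visitor. Select the demand curve closest to the observed purchase frequency at $p^\dagger$. Compute $f$ and $z(\cdot)$ from it.
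>
> **Coarse calibration.** Split $\Gamma$ into $M=\lceil w^{-5/9}\rceil$ equal intervals. At each node, take the median of $\lceil C\log T\rceil$ calibrations of accuracy $M^{-s}$. Interpolate on each interval by a polynomial of degree at most $s-1$. Let $\bar g$ maximize $f$ minus this interpolant.
>
> **Fine calibration.** Calibrate the nodes of $I=[\bar g-w,\bar g+w]\cap\Gamma$ to accuracy $w^s$, and interpolate. Let $\hat g$ maximize $f$ minus this interpolant over $I$. Calibrate $\hat g$ to accuracy $w^s$, obtaining $\hat a$. If $w_1>w_2$, perform these calibrations by the steady-spending method of Appendix C, Step 3.
>
> **Commitment.** Spend $\hat a$ and use $z(\hat g)$ in all remaining periods.

For $\mathcal P_r$, omit the coarse phase, take $I=\Gamma$ with $r+1$ nodes, and calibrate by flights to accuracy $\epsilon_T=\max\{T^{-1/3},(\eta/T)^{1/4}\}$. This choice satisfies

$$T\epsilon_T^2\le\mathcal R_\infty\le2T\epsilon_T^2,\qquad T\epsilon_T^2\le\tau(\epsilon_T)\le2T\epsilon_T^2.\tag{4}$$

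**Theorem 2.** *The calibration policy has $\mathsf R_T\le C\mathcal R_s$ uniformly over $\mathcal S_s$. Its polynomial version has $\mathsf R_T\le C\mathcal R_\infty$ uniformly over $\mathcal P_r$.*

The rate $\mathcal R_s$ has three regimes.

| Horizon | Order of $\mathcal R_s$ | Case $s=3$ |
|---|---|---|
| $T\le\eta^{-(3s-2)/s}$ | $T^{s/(3s-2)}$ | $T^{3/7}$ |
| $\eta^{-(3s-2)/s}\le T\le\eta^{-(2s-2)}$ | $\eta^{(s-1)/(2s-1)}T^{s/(2s-1)}$ | $\eta^{2/5}T^{3/5}$ |
| $T\ge\eta^{-(2s-2)}$ | $\sqrt T$ | $\sqrt T$ |

When $\eta=0$, the first regime covers all horizons. For fixed $\eta>0$, both rates eventually grow like $\sqrt T$, although the polynomial class keeps the factor $\sqrt\eta$.

## 6. Matching Lower Bounds

Fix $\rho$. Let $c_0$ be a $C^s$ function (for $\mathcal S_s$) or a polynomial of degree at most $r$ (for $\mathcal P_r$) on $[g_{\min},\bar u]$, where $\bar u>1$. We call $(\rho,c_0)$ *regular* if the following hold:

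- $c_0(g_{\min})=0$, $c_0(1)<\bar a<c_0(\bar u)$, $c_0'>0$, and $c_0''>0$.
- $f-c_0$ has a unique maximizer $g^*$ over $[g_{\min},1]$, and it is interior.
- $f$ is $C^2$ near $g^*$, and $(f-c_0)''(g^*)<0$.

For example, suppose that $h\le p_{\min}(g_{\min}\rho(p_{\max}))^{\bar N}$. Stocking $\bar N$ units is then optimal, so $f(g)=\varrho g-\bar Nh$ with $\varrho=\bar N\max_pp\rho(p)$. If $\bar a>\varrho(1-g_{\min})$, the following cost is regular:

$$c_0(g)=\frac\varrho2\Big[(g-g_{\min})+\frac{(g-g_{\min})^2}{1-g_{\min}}\Big].$$

Constants in this section may depend on the regular instance. Write $G_0=c_0^{-1}$, and let $\mathsf R_T^k$ be the regret under $G_k$.

**Theorem 3.** *For every regular instance, there are $L_0,T_0,\eta_0,\kappa>0$ with the following property. If $L\ge L_0$, $T\ge T_0$, and $0\le\eta\le\eta_0$, there is a response $G_1$ such that $(\rho,G_0),(\rho,G_1)\in\mathcal S_s$ and every policy satisfies*

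$$\max\{\mathsf R_T^0,\mathsf R_T^1\}\ge\kappa\mathcal R_s.$$

*This holds even if the seller is told $\rho$ and the two candidates. The same statement holds with $\mathcal P_r$ and $\mathcal R_\infty$.*

**Theorem 4.** *For every regular instance, all sufficiently large $L$ and $T$, and all sufficiently small $\eta\ge0$, there is a response $G_1$ with the following properties. Both $(\rho,G_0)$ and $(\rho,G_1)$ belong to the class considered, $G_1^{-1}(g_{\max})=c_0(g_{\max})$, and*

$$\max\{\mathsf R_T^0,\mathsf R_T^1\}\ge\kappa\sqrt T$$

*for every policy that never spends more than $c_0(g_{\max})$. If $\beta=0$, this bound holds for every policy.*

## 7. Concluding Remarks

For the classes studied here, the share $\eta$ of the market that advertising cannot reach governs the cost of learning the advertising response. Bursts add only a bounded amount to an informed seller's profit. For an uninformed seller with $\eta=0$, they change the order of regret.

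The calibration relies on deterministic goodwill dynamics and on knowing $\beta$, $g_{\min}$, $g_{\max}$, and $\bar N$, as in GKP. We make no claim for a continuum of demand curves. Our constants are not optimized, so the theorems do not quantify the gain at a particular cap such as $0.99$.

## Appendix A: Proof of Proposition 1

**Part (i).** Since $c$ is increasing and convex, (1) gives $c(g_t)\le\beta c(g_{t-1})+(1-\beta)a_t$. Summing over $t$,

$$\sum_{t=1}^Ta_t\ge\sum_{t=1}^Tc(g_t)-\frac{\beta\bar a}{1-\beta}.$$

Conditional expected revenue net of holding cost is at most $f(g_t)$, because stock above $\bar N$ only adds cost. Expected profit is thus at most $\mathbb E\sum_t\Phi(g_t)+C$, and (B) gives the claim.

**Part (ii).** Put $g=G(a)$. The shortfall per period is bounded, so we may assume that $|g-g^*|$ and $|g'-g^*|$ are at most $1/(3L)$. Then $g$, $2g'-g$, and $2g^*-g'$ lie in $\Gamma$.

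For every $z$, the function $\Psi_z=F(\cdot,z)-c$ satisfies $\Psi_z\le\Phi^*$ and $|\Psi_z''|\le C$ on $\Gamma$. If $u,v,2v-u\in\Gamma$, then $\Psi_z(u)+\Psi_z(2v-u)\ge2\Psi_z(v)-C(u-v)^2$. Hence

$$\Phi^*-\Psi_z(u)\le2[\Phi^*-\Psi_z(v)]+C(u-v)^2.$$

Taking $(z,u,v)=(z(g^*),g',g^*)$ gives $\Phi^*-\Phi(g')\le C(g'-g^*)^2$. Taking $(z,u,v)=(z(g'),g,g')$ then gives

$$\Phi^*-[F(g,z(g'))-a]\le C[(g-g^*)^2+(g'-g^*)^2].$$

Two transients remain. After $i$ periods, goodwill is within $\beta^i$ of $g$, and $F$ is Lipschitz in goodwill. Stock above the intended level falls with probability at least $g_{\min}\rho(p_{\max})$ per period, so it persists for at most $C$ periods in expectation. Each transient costs at most $C$. Q.E.D.

## Appendix B: Proofs of the Results in Section 4

We first describe a search routine. Let $\chi:[0,\bar a]\to[0,\infty)$ be an unknown *signal*. A $(\zeta,\alpha)$*-test* at $b$ answers "up" or "down." It *errs* if it answers "down" when $\chi(b)\ge\zeta$, or "up" when $\chi(b)=0$. Its error probability, conditional on the past, must be at most $\alpha$.

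Given $\sigma>0$ and an accuracy $\epsilon$, put $\ell_k=\bar a(3/4)^k$, and let $K\ge0$ be the least integer with $\ell_K\le\epsilon/3$. Start with the interval $[0,\bar a]$. In round $k=0,\dots,K-1$, apply a $(\sigma\ell_k/4,2^{k-K})$-test at the current midpoint $b_k$. Discard the lowest quarter of the interval after "up," and the highest quarter after "down." Return the final midpoint $b_K$.

The two lemmas of this appendix are proved at its end.

**Lemma 1.** *Let $0\le b^-\le b^+\le\bar a$. Suppose that $\chi(b)\ge\sigma(b^--b)$ for all $b$, and that $\chi(b)=0$ for $b>b^+$. Then $\mathbb E\,\mathrm{dist}(b_k,[b^-,b^+])^2\le9\ell_k^2$ for every $k\le K$. At $k=K$, this is at most $\epsilon^2$.*

**Proof of Proposition 2.** Write $\|X\|=(\mathbb EX^2)^{1/2}$, $\bar d=g_{\max}-g_{\min}$, and $a_c=c(g_{\max})$. All searches use $\sigma=(1-\beta^m)\omega/L$.

*Step 1: The length of a search.* Suppose that $\chi(b)$ is the final deficit of a flight indexed by $b$. Repeat the flight $n$ times. Answer "up" if the fraction of customers absent in the final periods exceeds $\eta+\zeta/2$.

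The number absent is binomial with parameters $n\bar N$ and $\eta+\chi(b)$. If $\chi(b)=0$, Bernstein's inequality bounds the error probability by $\exp(-n\zeta^2/(8\eta+4\zeta/3))$. If $\chi(b)\ge\zeta$, stochastic monotonicity and the Chernoff lower-tail inequality bound it by $\exp(-n\zeta^2/(8(\eta+\zeta)))$. Thus $n=\lceil8\tau(\zeta)\log(1/\alpha)\rceil$ gives a $(\zeta,\alpha)$-test.

For $k<K$, we have $\ell_k\ge(\epsilon/4)(4/3)^{K-k}$. A search of accuracy $\epsilon\le1$ therefore takes at most

$$CK+C\tau(\epsilon)\sum_{i\ge1}i(3/4)^i\le C\tau(\epsilon)$$

periods.

*Step 2: One refinement.* Fix a target $v\in[0,\bar d]$. Set $v_0=0$ if $v\le\bar d/2$, and $v_0=\bar d$ otherwise. Because $\theta>1/2$, we can write

$$v=(1-\theta)v_0+\theta v'\quad\text{with }v'\in[0,\bar d].$$

Given a previously computed expense $a'$, run three searches of accuracy $\epsilon'$.

(a) Search with the flights $b\mapsto W(\bar a,\bar a,b)$, and call the output $\hat a_c$. Set $a_0=\hat a_c$ if $v_0=0$, and $a_0=0$ otherwise.

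(b) Search with $b\mapsto W(a_0,a',b)$, and call the output $\hat b$.

(c) Search with $a\mapsto W(a,a,\hat b)$, and call the output $\tilde a$.

Return $\hat a=\min\{\tilde a,\hat a_c\}$. We claim that

$$\|d(\hat a)-v\|\le\theta\|d(a')-v'\|+C_1\epsilon',\qquad C_1=3L+L/\omega.\tag{B.1}$$

We apply Lemma 1 to each search, conditionally on everything before it.

By (2), the signal in (a) is $(1-\beta^m)d(b)^+$. Lemma 1 applies with $b^-=b^+=a_c$. Thus $\|\hat a_c-a_c\|\le\epsilon'$ and $\|d(a_0)-v_0\|\le L\epsilon'$. Taking positive parts cannot increase the distance to a nonnegative number, so $Y=Y(a_0,a')$ satisfies

$$\|Y-v\|\le L\epsilon'+\theta\|d(a')-v'\|.\tag{B.2}$$

In (b), we have $0\le\omega Y\le1/L$. By (A), there is $b^*\in[0,\bar a]$ with $d(b^*)=-\omega Y$, and Lemma 1 applies with $b^-=b^+=b^*$. Setting $v^\circ=-d(\hat b)/\omega$, we obtain

$$\|v^\circ-Y\|\le L\epsilon'/\omega.\tag{B.3}$$

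In (c), $Y(a,a)=d(a)^+$, so the signal is $(1-\beta^m)\omega(d(a)^+-v^\circ)^+$. Let $a^\circ\in[0,a_c]$ be the expense for which $d(a^\circ)$ is the projection of $v^\circ$ onto $[0,\bar d]$.

- If $v^\circ\ge0$, Lemma 1 applies with $b^-=b^+=a^\circ$.
- If $v^\circ<0$, it applies with $b^-=a^\circ=a_c$ and $b^+=\bar a$.

In both cases, $|\min\{\tilde a,a_c\}-a^\circ|\le\mathrm{dist}(\tilde a,[b^-,b^+])$. Hence $\|\hat a-a^\circ\|\le2\epsilon'$. Since $|d(a^\circ)-v|\le|v^\circ-v|$, it follows that

$$\|d(\hat a)-v\|\le2L\epsilon'+\|v^\circ-v\|.$$

Together with (B.2) and (B.3), this proves (B.1).

*Step 3: Recursion.* Let $\vartheta=(1+\theta)/2$. For each $i\ge0$ and each target $v\in[0,\bar d]$, we construct a level-$i$ procedure with $\|d(\hat a)-v\|\le\vartheta^i$.

Level $0$ returns $\hat a=0$. Level $i$ obtains $a'$ by running level $i-1$ with target $v'$. It then applies Step 2 with $\epsilon'=(\vartheta-\theta)\vartheta^{i-1}/C_1$. The error bound follows from (B.1). By Step 1, the total length is at most

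$$C\sum_{j=1}^i\tau(\vartheta^j)\le C\tau(\vartheta^i)\sum_{j=1}^i\vartheta^{i-j}\le C\tau(\vartheta^i).$$

Take $v=g_{\max}-g$ and the least $i$ with $\vartheta^i\le\epsilon/L$. Then $\|\hat a-c(g)\|\le\epsilon$ by (A), and the length is at most $C\tau(\epsilon)$. Only the final count of each flight is used, so (2) shows that the law of $\hat a$ does not depend on earlier history. Q.E.D.

For the lower bounds, let $g_{0,t}$ and $g_{1,t}$ be the goodwill levels that the realized expenses produce under $G_0$ and $G_1$. Define

$$\Delta_t=|g_{1,t}-g_{0,t}|,\qquad e_t=|G_1(a_t)-G_0(a_t)|,\qquad\iota_t=\frac{\Delta_t^2}{1-\min\{g_{0,t},g_{1,t}\}},$$

with $0/0=0$. Both goodwill levels are at most $1-\eta$, and truncation in (1) is nonexpansive. Therefore

$$\Delta_t\le(1-\beta)\sum_{i=1}^t\beta^{t-i}e_i,\qquad\iota_t\le\frac{\Delta_t^2}{\eta+\Delta_t}.\tag{B.4}$$

If $G_0(a_i)\le g_{\max}$ for all $i\le t$, the cap never binds under $G_0$, and

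$$1-\min\{g_{0,t},g_{1,t}\}\ge(1-\beta)\sum_{i=1}^t\beta^{t-i}\big(g_{\max}-G_0(a_i)\big).\tag{B.5}$$

**Lemma 2.** *Let $0\le\beta<1$, and fix any policy. Let $E$ be an event determined by the history through period $t$, on which $\sum_{i\le t}\iota_i\le Z$. Then*

$$\mathbb P^0(E^c)+\mathbb P^1(E)\ge\tfrac12\exp(-2\bar NZ/g_{\min}^2).$$

**Proof of Theorem 1.** Under the prior mixture,

$$\mathbb E[\pi_t(1-\pi_t)]=(1-\pi_0)\mathbb E^0[\pi_t]=\pi_0\mathbb E^1[1-\pi_t].$$

The Bayes testing error $\mathbb E\min\{\pi_t,1-\pi_t\}$ lies between this quantity and twice it. Thus $\mathcal E_t$ is within constant factors of $\min_E[\mathbb P^0(E^c)+\mathbb P^1(E)]$.

For (i), let $g=G_1(a^\dagger)$. By (A), the two candidate values of $c(g)$ differ by at least $\delta/L$. Repeatedly calibrate $g$ to accuracy $\delta/(4L)$, and let each output vote for the nearer candidate. The votes are independent, and each is wrong with probability at most $1/4$ by Chebyshev's inequality. By Hoeffding's inequality, a majority of $n$ votes errs with probability at most $e^{-n/8}$. At least $\lfloor t/(C\tau(\delta))\rfloor$ votes are available by period $t$.

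For (ii), (B.4) gives $\iota_t\le1/\tau(\delta)$ in every period. For (iii), (B.4) and (B.5) give $\Delta_t\le\delta(1-\min\{g_{0,t},g_{1,t}\})$, so $\iota_t\le\delta^2$. Lemma 2 now applies to every event and yields both claims. Q.E.D.

**Proof of Lemma 1.** Until a test errs, the current interval meets $[b^-,b^+]$. Indeed, an "up" that is not an error implies $b_k\le b^+$, so the new lower endpoint is at most $b^+$. A "down" that is not an error implies $b^-<b_k+\ell_k/4$, and the right side is the new upper endpoint.

If the first error occurs in round $i$, all later midpoints are within $\ell_i$ of $[b^-,b^+]$. Hence

$$\mathbb E\,\mathrm{dist}(b_k,[b^-,b^+])^2\le\ell_k^2+\sum_{i<K}2^{i-K}\ell_i^2\le\ell_k^2+\ell_K^2\sum_{j\ge1}(8/9)^j\le9\ell_k^2.$$

Q.E.D.

**Proof of Lemma 2.** Consider a period with candidate goodwill levels $g,g'$. Let $A=\sqrt{gg'}+\sqrt{(1-g)(1-g')}$, so that $A\ge g_{\min}$. Then

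$$1-A=\tfrac12\big[(\sqrt g-\sqrt{g'})^2+(\sqrt{1-g}-\sqrt{1-g'})^2\big]\le\tfrac12\Big[\frac{\Delta^2}{4g_{\min}}+\iota\Big]\le\frac\iota{g_{\min}}.$$

Thus $-\log A\le(1-A)/A\le\iota/g_{\min}^2$. Given the number of visitors, purchases have the same law under both hypotheses. The conditional laws $P^0,P^1$ of the period's observation $o$ therefore satisfy $\sum_o\sqrt{P^0(o)P^1(o)}=A^{\bar N}$.

Fix the policy's random seed. Histories then form a finite tree, and $\iota_i$ is determined before period $i$'s observation. Cut each branch just before the running sum of the $\iota_i$ would exceed $Z$, or at depth $t$. The event $E$ is a union of leaves of this tree.

The transition probabilities $\sqrt{P^0(o)P^1(o)}/A^{\bar N}$ define a probability measure $\mathbb Q$ on the leaves. Each leaf $l$ satisfies

$$\sqrt{\mathbb P^0(l)\mathbb P^1(l)}\ge\mathbb Q(l)e^{-\bar NZ/g_{\min}^2}.$$

Sum over leaves, and apply the Cauchy–Schwarz inequality on $E$ and on $E^c$. This gives $\sqrt{\mathbb P^1(E)}+\sqrt{\mathbb P^0(E^c)}\ge e^{-\bar NZ/g_{\min}^2}$, which implies the claim for the fixed seed. Averaging over seeds completes the proof. Q.E.D.

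## Appendix C: Proof of Theorem 2

We use the following facts, proved at the end of this appendix.

**Lemma 3.** *Let $I\subseteq\Gamma$ be a closed interval of length $\ell$.*

*(i) If a polynomial $P$ of degree at most $s-1$ is within $e$ of $c$ at the nodes of $I$, then $\sup_I|P'-c'|\le C(\ell^{s-1}\sup_I|c^{(s)}|+e/\ell)$.*

*(ii) If $g^*\in I$ and $\hat c-c$ is $\Lambda$-Lipschitz on $I$, then every maximizer of $f-\hat c$ over $I$ is within $L\Lambda$ of $g^*$.*

The policy never holds more than $\bar N$ units, so its shortfall per period is at most $C$. We may therefore assume that $T$ exceeds any fixed threshold. Since $w\le w_2$, every positive power of $w$ times $\log T$ tends to zero, uniformly in $\eta$.

**Step 1: The first two phases.** Each period has a visitor with conditional probability at least $g_{\min}$. During demand identification, the first visitors' decisions are independent Bernoulli variables with mean $\rho(p^\dagger)$, independent of the arrival counts. Apply Hoeffding's inequality to the number of these decisions and then to their mean. For a large enough constant in the phase length, $\rho$ is identified with probability at least $1-1/T$.

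Each coarse calibration is within $2M^{-s}$ of its target with probability at least $3/4$. By Hoeffding's inequality and a union bound, all medians have this accuracy with probability at least $1-1/T$. The interpolant is continuous because adjacent intervals share a node, and $\Gamma$ has length at least $2/L$. When both phases succeed, Lemma 3 therefore gives

$$|\bar g-g^*|\le CM^{-(s-1)}\le Cw^{10/9}\le w.$$

Failure of either phase contributes at most $C$ to the expected shortfall. We condition on their success from now on.

The coarse phase lasts at most $CM\tau(M^{-s})\log T$ periods. If $w=w_1$, then by (3) this is at most

$$Cw^{(4s-5)/9}\tau(w^s)\log T\le CTw^{2s-2}.$$

If $w=w_2$, then $\tau(\epsilon)\le2\epsilon^{-2}$ and $s\ge3$ give the bound

$$Cw^{-5(2s+1)/9}\log T=Cw^{(8s-23)/9}\sqrt T\log T\le CTw^{2s-2}.$$

**Step 2: Fine calibration when $w_1\le w_2$.** By Proposition 2 and (3), the $s+1$ calibrations take at most $C\tau(w^s)\le CTw^{2s-2}$ periods. Their shortfall obeys the same bound.

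**Step 3: Fine calibration when $w_1>w_2$.** To calibrate $g\in I$, run the search of Appendix B with $\chi(b)=(g-G(b))^+$, $\sigma=1/L$, and accuracy $w^s$. In round $k$, put $\zeta=\ell_k/(4L)$. Spend $b_k$ and use $z(\bar g)$ for $n_k=\lceil C(K-k)/\ell_k^2\rceil$ periods. Answer "up" if the average of $N_t/\bar N$ is at most $g-\zeta/2$.

Conditional on the past, these counts are independent. The mean of their normalized average is within $1/((1-\beta)n_k)\le\zeta/4$ of $\min\{G(b_k),g_{\max}\}$. Hoeffding's inequality bounds the error probability by $\exp(-n_k\zeta^2/8)\le2^{k-K}$. Lemma 1 thus applies with $b^-=b^+=c(g)$, and the output has accuracy $w^s$.

Since $|g-g^*|\le2w$, Lemma 1 also gives $\mathbb E(G(b_k)-g^*)^2\le C(\ell_k^2+w^2)$. By Proposition 1(ii), the shortfall of the search is at most

$$\sum_{k<K}\big[C+Cn_k(\ell_k^2+w^2)\big]\le CK^2+Cw^{2-2s}\le C\sqrt T=CTw^{2s-2}.$$

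Its length is at most $Cw^{-2s}\le CT^{3/4}$. In both cases, experimentation ends before period $T$ when $T$ is large.

**Step 4: Commitment.** The interval $I$ contains $g^*$ and has length between $w$ and $2w$. The largest error at its nodes has second moment at most $sw^{2s}$. Lemma 3 gives $\mathbb E(\hat g-g^*)^2\le Cw^{2s-2}$. The last calibration then gives $\mathbb E(G(\hat a)-g^*)^2\le Cw^{2s-2}$.

By Proposition 1(ii), commitment has shortfall at most $C+CTw^{2s-2}$. Adding the phases and using (3) yields $\mathsf R_T\le C\mathcal R_s$.

**Step 5: Polynomial costs.** Apply Lemma 3 with $I=\Gamma$ and $s=r+1$, so that $c^{(s)}=0$. As in Step 4, both $\mathbb E(\hat g-g^*)^2$ and $\mathbb E(G(\hat a)-g^*)^2$ are at most $C\epsilon_T^2$. By (4),

$$\mathsf R_T\le C\big(\log T+\tau(\epsilon_T)+T\epsilon_T^2\big)\le C\mathcal R_\infty.$$

Q.E.D.

**Proof of Lemma 3.** For (i), put $H=\sup_I|c^{(s)}|$. Let $P_0$ be the Taylor polynomial of $c$ of degree $s-1$ at an endpoint of $I$. On $I$, we have $|c-P_0|\le H\ell^s$ and $|c'-P_0'|\le H\ell^{s-1}$. Thus $|P-P_0|\le e+H\ell^s$ at the nodes. Differentiating Lagrange's interpolation formula gives $|P'-P_0'|\le C(e+H\ell^s)/\ell$, which proves (i).

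For (ii), a maximizer $\hat g$ satisfies

$$(\hat g-g^*)^2/L\le\Phi(g^*)-\Phi(\hat g)\le(\hat c-c)(g^*)-(\hat c-c)(\hat g)\le\Lambda|\hat g-g^*|.$$

Q.E.D.

## Appendix D: Proofs of the Results in Section 6

**Proof of Theorem 3.** We change the marginal cost at $g^*$ while keeping the cost there fixed. We then bound the information that any policy obtains per unit of regret.

*Step 1: The alternative.* Let $c_1=c_0+\psi$ and $G_1=c_1^{-1}$. For $\mathcal S_s$, fix a smooth function $B$ supported in $[-1,1]$ with $B(0)=0$ and $B'(0)=1$, and take

$$\psi(u)=w^sB\Big(\frac{u-g^*}w\Big),\qquad\nu=w^{s-1},\qquad\epsilon=w^s.$$

For $\mathcal P_r$, take

$$\psi(u)=\nu\,\frac{(u-g_{\min})(u-g^*)(g_{\max}-u)}{(g^*-g_{\min})(g_{\max}-g^*)},\qquad\nu=\epsilon=\epsilon_T.$$

For small $\eta$ and large $T$, both choices vanish at $g_{\min}$, $g^*$, and $g_{\max}$. They satisfy $\psi'(g^*)=\nu$, $|\psi'|\le C\nu$, and $|\psi|\le C\epsilon$. Since $s\ge3$, they tend to zero in $C^2$ as $T\to\infty$, uniformly in $\eta$. By (3), (4), $w\le w_1$, and $\nu\le T^{-1/4}$,

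$$T^{1/3}\le T\nu^2\le\min\{\nu^{-2},\tau(\epsilon)\}.\tag{D.1}$$

We next check membership in the class. Write $\Phi_k=f-c_k$. By regularity, there are $\kappa_1>0$ and a closed interval $U\subset(g_{\min},1)$ around $g^*$ with two properties. First, $\Phi_0''\le-2\kappa_1$ on $U$. Second, $\Phi_0\le\Phi_0(g^*)-2\kappa_1$ at points of $[g_{\min},1]$ outside the interior of $U$. Choose $\eta_0>0$ with $1-\eta_0>\max U$.

For large $T$, both properties hold for $\Phi_1$ with $\kappa_1$ in place of $2\kappa_1$. Its maximizer $g_1^*$ is therefore interior to $U$, and both profit functions have quadratic growth with constant $\kappa_1/2$. The strict inequalities imposed on $c_0$ persist for $c_1$ with uniform margins, and $\psi^{(s)}$ is bounded in the smooth case. Hence both instances belong to the class for all $L$ above a fixed $L_0$.

Finally, $\Phi_1'(g^*)=-\nu$, $\Phi_1'(g_1^*)=0$, and $\Phi_1''$ is bounded on $U$. Thus

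$$|g_1^*-g^*|\ge\kappa\nu.\tag{D.2}$$

*Step 2: A pathwise information bound.* Put $u_t=G_0(a_t)$ and $S=\sum_{t=1}^T(g_{0,t}-g^*)^2$. We have $c_1(u_t)-c_1(G_1(a_t))=\psi(u_t)$, and $c_1'$ is bounded below. Therefore

$$e_t\le C|\psi(u_t)|\le C\min\{\epsilon,\ \nu|u_t-g^*|,\ \nu|u_t-g_{\max}|\}.\tag{D.3}$$

If $g_{0,t}<g_{\max}$, then $(1-\beta)(u_t-g^*)=(g_{0,t}-g^*)-\beta(g_{0,t-1}-g^*)$. If $g_{0,t}=g_{\max}$, then $|u_t-g^*|\le C|g_{0,t}-g^*|$, because $u_t$ is bounded and $g_{\max}-g^*$ is bounded below. Hence $\sum_t(u_t-g^*)^2\le C(1+S)$. Jensen's inequality in (B.4) now gives

$$\sum_t\Delta_t^2\le\sum_te_t^2\le C\nu^2(1+S).\tag{D.4}$$

In periods with $g_{0,t}\le(g^*+g_{\max})/2$, the denominator of $\iota_t$ is bounded below, so $\iota_t\le C\Delta_t^2$. There are at most $CS$ other periods. In each of them, (B.4) and (D.3) give $\Delta_t\le C\epsilon$ and $\iota_t\le C/\tau(\epsilon)$. Using (D.1), we obtain

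$$\sum_t\iota_t\le C(1+S)\Big(\nu^2+\frac1{\tau(\epsilon)}\Big)\le\frac{C(1+S)}{T\nu^2}.\tag{D.5}$$

*Step 3: Regret.* Let $E=\{S\le\kappa_0T\nu^2\}$, where $\kappa_0\in(0,1]$ is a small constant. By (D.5), $\sum_t\iota_t\le C$ on $E$. Lemma 2 gives $\mathbb P^0(E^c)+\mathbb P^1(E)\ge\kappa$.

On $E$, (D.2) and (D.4) imply

$$\sum_t(g_{1,t}-g_1^*)^2\ge\tfrac13T(g_1^*-g^*)^2-S-\sum_t\Delta_t^2\ge\kappa T\nu^2-C(1+S)\ge\kappa_0T\nu^2,$$

provided that $\kappa_0$ is small and $T$ is large. Apply Proposition 1(i), with $L=L_0$, under each hypothesis:

$$\mathsf R_T^0+\mathsf R_T^1\ge\frac{\kappa_0T\nu^2}{L_0}\big[\mathbb P^0(E^c)+\mathbb P^1(E)\big]-C\ge\kappa T\nu^2.$$

By (3) and (4), this is the claimed bound for each class. Q.E.D.

**Proof of Theorem 4.** Use the preceding construction with $\nu=T^{-1/4}$, which means $w=w_2$ in the smooth case. Class membership and (D.2)–(D.4) hold as before, also when $\beta=0$. Since $\psi(g_{\max})=0$, we have $c_1(g_{\max})=c_0(g_{\max})$.

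At least one of $|u-g^*|$ and $|u-g_{\max}|$ is at least $(g_{\max}-g^*)/2$. For $u_t\le g_{\max}$, (D.3) therefore gives

$$e_t\le C\nu|u_t-g^*|\sqrt{g_{\max}-u_t}.$$

Suppose that the policy never spends more than $c_0(g_{\max})$. Then this bound holds in every period. Apply the Cauchy–Schwarz inequality in (B.4), and use (B.5), to obtain

$$\iota_t\le C\nu^2(1-\beta)\sum_{i\le t}\beta^{t-i}(u_i-g^*)^2.$$

Now suppose that $\beta=0$ and the policy is arbitrary. When $u_t\le g_{\max}$, the same argument gives $\iota_t\le C\nu^2(u_t-g^*)^2$. When $u_t>g_{\max}$, both hypotheses put goodwill at the cap, so $\iota_t=0$.

In either case,

$$\sum_t\iota_t\le C\nu^2(1+S)=\frac{C(1+S)}{T\nu^2}.$$

This is the conclusion of (D.5). Step 3 of the preceding proof then gives $\mathsf R_T^0+\mathsf R_T^1\ge\kappa T\nu^2=\kappa\sqrt T$. Q.E.D.

## References

Belitser E, Ghosal S, van Zanten H (2012) Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function. *Annals of Statistics* 40(6):2850–2876.

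Broder J, Rusmevichientong P (2012) Dynamic pricing under a general parametric choice model. *Operations Research* 60(4):965–980.

Girotti F, Godley A, Guță M (2023) Optimal estimation of pure states with displaced-null measurements. arXiv:2310.06767.

Gurkan H, Keskin NB, Parker RP. Dynamic learning for joint pricing, advertising, and inventory management. *Manufacturing & Service Operations Management*, doi:10.1287/msom.2024.1182, with electronic companion.

Harrison JM, Keskin NB, Zeevi A (2012) Bayesian dynamic pricing policies: Learning and earning under a binary prior distribution. *Management Science* 58(3):570–586.

Heusch N (2026) Structural estimation of marketing mix model parameters from geo-experiments. arXiv:2608.21128.

Karp RM, Kleinberg R (2007) Noisy binary search and its applications. *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 881–890.

Kennedy RS (1973) A near-optimum receiver for the binary coherent state quantum channel. *MIT Research Laboratory of Electronics Quarterly Progress Report* 108:219–225.

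Keskin NB, Zeevi A (2014) Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research* 62(5):1142–1167.

Kirschner J, Krause A (2018) Information directed sampling and bandits with heteroscedastic noise. *Proceedings of the Conference on Learning Theory*.

Lumbreras J, Tomamichel M (2024) Linear bandits with polylogarithmic minimax regret. *Proceedings of the Conference on Learning Theory*. arXiv:2402.12042.

Nerlove M, Arrow KJ (1962) Optimal advertising policy under dynamic conditions. *Economica* 29(114):129–142.

Rényi A (1957) Representations for real numbers and their ergodic properties. *Acta Mathematica Academiae Scientiarum Hungaricae* 8:477–493.

Sasieni MW (1971) Optimal advertising expenditure. *Management Science* 18(4, Part II):P64–P72.

Shamir O (2013) On the complexity of bandit and derivative-free stochastic convex optimization. *Proceedings of the Conference on Learning Theory*.

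Tsybakov AB (2009) *Introduction to Nonparametric Estimation* (Springer, New York).
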